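# Zero Momentum Is Minimax Optimal for Self-Play Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Preference Optimization (APO) adds Nesterov extrapolation with parameter $\alpha$ to iterative alignment. Its known speedup of $1/(1-\alpha)$ is measured at a fixed step size and, for general preferences, requires a dominant response. We determine what momentum achieves when step sizes are tuned and the best response is only a Condorcet winner with margin $\Delta$. Among all methods that add nonnegative multiples of past win rates to the log-policy, Self-Play Preference Optimization (SPPO) without momentum is exactly minimax optimal at every horizon. A constant momentum $\alpha$ multiplies the optimal number of rounds by $1+2\alpha^2/(1-\alpha)$ as $\Delta\to0$. Nesterov's schedule $\alpha_t=t/(t+3)$ needs $\exp(\Omega(1/\Delta^2))$ rounds for every choice of step sizes, under both the SPPO loss and the Direct Preference Optimization (DPO) loss. The hard instance has no preference cycles and models a judge with a length bias.

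## 1 Introduction

Large language models are often aligned in rounds. Each round samples responses from the current policy, collects pairwise preferences, and fits a new policy with a loss such as DPO (Rafailov et al., 2023), IPO (Azar et al., 2024) or SPPO (Wu et al., 2024). Every round needs fresh data, so the number of rounds is a basic measure of cost.

He, Yuan and Gu (2024) proposed APO, which extrapolates the log-policy after each round. For general preferences and unlimited data, they showed that APO with the SPPO loss converges at the rate $\exp(-\Omega(T\Delta/((1-\alpha)\beta)))$, where $1/\beta$ is the step size. To make the optimal policy unique, they assume that one response outperforms every other by $\Delta$ against every opponent.

This leaves the value of momentum unsettled. The factor $1/(1-\alpha)$ can also be obtained by lowering $\beta$. Moreover, uniqueness only needs a *Condorcet winner*, a response that wins each of its own comparisons. We therefore ask:

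> *When the optimal response is unique and step sizes are tuned, how many rounds can momentum save?*

In the worst case it saves none. Let $p$ be the reference probability of the winner. Our contributions are the following.

- We compute the exact minimax accuracy of momentum methods with the SPPO loss after any number of rounds. It is attained without momentum. Reaching a small fixed error takes about $(\log(1/p)-1+p)/(6\Delta^2)$ rounds. The lower bound holds even if the coefficients are chosen with full knowledge of the instance.
- For arbitrary preferences, momentum cannot improve the $O(1/\sqrt T)$ duality gap of averaged SPPO. Against comparators with a large KL budget, it cannot improve the leading constant either.
- With constant $\alpha$ and the best step-size schedule, APO is slower than SPPO by the asymptotically exact factor $1+2\alpha^2/(1-\alpha)$.
- For the SPPO, IPO and DPO losses, we bound the progress of APO under every nonnegative momentum schedule. For Nesterov's schedule this gives an exponential lower bound.

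**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $z_+=\max\{z,0\}$, $\log_+z=(\log z)_+$, $\sigma(z)=1/(1+e^{-z})$ and $s(z)=1/(1+e^z)$. *Tilting* a distribution $\pi$ by a function $u$ means replacing it with the distribution proportional to $\pi e^u$.

## 2 Preliminaries

We fix one prompt and omit it from the notation. An instance consists of a finite or countable response set $\mathcal Y$, a full-support reference policy $\pi_{\rm ref}$, and preferences with $\mathbb P(y\succ y')+\mathbb P(y'\succ y)=1$. Set
$$A(y,y')=\mathbb P(y\succ y')-\tfrac12,\qquad g_\pi(y)=\mathbb E_{y'\sim\pi}A(y,y').$$

We work with exact population updates, the regime in which He et al. (2024) compare convergence rates. A round that samples from $\pi_t$ produces a reward $r_t$, defined up to an additive constant.

- For SPPO, $r_t=g_{\pi_t}$. The IPO reward is a positive multiple of this, so every result for SPPO also covers IPO.
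- For DPO, $r_t$ minimizes the population logistic loss over bounded functions. By convexity, it is characterized by
$$\mathbb E_{y'\sim\pi_t}\,\sigma\big(r_t(y)-r_t(y')\big)=\tfrac12+g_{\pi_t}(y)\quad\text{for all }y.\tag{2.1}$$

**Assumption 2.1 (Condorcet margin).** There is a response $y^*$ with $\pi_{\rm ref}(y^*)\ge p$ and $A(y^*,y)\ge\Delta$ for all $y\ne y^*$.

For $p\in(0,1)$ and $\Delta\in(0,1/2)$, let $\mathcal C(\Delta,p)$ be the class of such instances. The point mass at $y^*$ beats every other policy, so it is the unique von Neumann winner. We measure progress by the log-odds
$$\ell(\pi)=\log\frac{\pi(y^*)}{1-\pi(y^*)}.$$
The total variation (TV) distance from $\pi$ to the optimal policy is $s(\ell(\pi))$.

He et al. (2024, Appendix B) assume that $A(y^*,y')-A(y,y')\ge\Delta$ for all $y\neq y^*$ and all $y'$. Taking $y'=y$ gives the margin in Assumption 2.1. Under their assumption, one SPPO step of size $\eta$ raises $\ell$ by at least $\eta\Delta$, so a single tuned round achieves any accuracy. Under Assumption 2.1, large steps can hurt, and the tuned round complexity is nontrivial.

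## 3 Momentum Methods and the Ladder Instance

### 3.1 Momentum Methods

**Definition 3.1.** A *momentum method* starts at $\pi_0=\pi_{\rm ref}$ and updates
$$\pi_{t+1}\propto\pi_t\exp\Big(\sum_{i=0}^tc_{t,i}\,r_i\Big),\qquad c_{t,i}\ge0 .$$
The coefficients may depend on the horizon, the history and the instance.

**Example 3.2 (SPPO and heavy ball).** Keeping only $c_{t,t}=\eta_t$ gives SPPO or iterative DPO. Taking $c_{t,i}=\alpha^{t-i}\eta_i$ gives the heavy-ball method.

**Example 3.3 (APO).** Given $\alpha_t,\eta_t\ge0$, start from $\hat\pi_0=\pi_{\rm ref}$ and $v_0=0$, and set
$$\pi_t\propto\hat\pi_te^{\alpha_tv_t},\qquad \hat\pi_{t+1}\propto\pi_te^{\eta_tr_t},\qquad v_{t+1}=\alpha_tv_t+\eta_tr_t.\tag{3.1}$$
The output after $T$ rounds is $\hat\pi_T$. Since $\hat\pi_{t+1}\propto\hat\pi_te^{v_{t+1}}$, the choice $\alpha_t=\alpha$, $\eta_t=1/\beta$ is Algorithm 1 of He et al. (2024). This is a momentum method, because $\pi_{t+1}$ is the tilt of $\pi_t$ by $\eta_tr_t+\alpha_{t+1}v_{t+1}$, and $\hat\pi_T=\pi_T$ if we set $\alpha_T=0$.

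### 3.2 The Ladder Instance

**Definition 3.4.** The *ladder* with resolution $\delta\in(0,1)$ and strength $\xi\in(0,1]$ has $\mathcal Y=\{y^*\}\cup\mathbb N$ and
$$A(k,j)=\tfrac\xi2\operatorname{sign}(k-j),\qquad A(y^*,k)=\Delta,$$
$$\pi_{\rm ref}(y^*)=p,\qquad \pi_{\rm ref}(k)=(1-p)\,\delta(1-\delta)^k .$$
We take $\xi=1$ for the SPPO loss and $\xi=1/8$ for the DPO loss.

The ladder belongs to $\mathcal C(\Delta,p)$, and its majority relation is a total order. One can read $k$ as a mediocre answer of length $k$. The judge prefers the longer of two mediocre answers, and slightly prefers the good answer $y^*$ to any of them.

Training pushes the policy up the ladder. An old reward was measured against shorter opponents, so it overrates the responses on the ladder. The winner gets no such benefit, because its margin is the same against every length. Reusing old rewards therefore works against $y^*$.

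**Remark 3.5 (Finite response sets).** If $\sum_{t,i}c_{t,i}\le W$, the responses $k\ge K=\lceil(W+\log(1/\delta))/\delta\rceil$ can be merged into one. The proofs use the infinite ladder only to ensure that no response has conditional mass above $\delta$ (Lemma B.2(b)). The rewards have oscillation at most $1$, so the merged response has conditional mass at most $e^W(1-\delta)^K\le\delta$. Thus every predetermined schedule has a finite hard instance.

## 4 Theoretical Analysis

Let $U$ be uniform on $[-1/2,1/2]$, and define
$$\psi(h)=\log\mathbb Ee^{hU}=\log\frac{\sinh(h/2)}{h/2},\qquad I(z)=\sup_{h\ge0}\{hz-\psi(h)\}.$$
The function $I$ is a convex increasing bijection from $[0,1/2)$ to $[0,\infty)$, and it is infinite from $1/2$ on. It satisfies $I(z)\ge6z^2$, and $I(z)=6z^2+O(z^4)$ as $z\to0$. Define $\lambda_t=\lambda_t(\Delta)\in\mathbb R\cup\{\infty\}$ by
$$\lambda_0=\log\frac p{1-p},\qquad\lambda_{t+1}=\lambda_t+I\Big(\frac{\Delta}{s(\lambda_t)}\Big).$$
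For $0<\epsilon<1-p$, put $J=\log\frac{1-\epsilon}p-(1-\epsilon-p)$.

**Theorem 4.1 (Exact minimax value).** Consider the SPPO loss.

(a) If $\lambda_T<\infty$, then SPPO without momentum, with step sizes depending only on $(\Delta,p)$, satisfies $\ell(\pi_t)\ge\lambda_t$ for all $t\le T$ on every instance in $\mathcal C(\Delta,p)$. If $\lambda_T=\infty$, it can guarantee any finite lower bound on $\ell(\pi_T)$.

(b) On the ladder with resolution $\delta$, every momentum method satisfies $\ell(\pi_t)\le\lambda_t(\Delta/(1-\delta))$ for all $t$.

Consequently, the minimax TV error of momentum methods over $\mathcal C(\Delta,p)$ after $T$ rounds is exactly $s(\lambda_T)$. For fixed $p$ and $\epsilon$, the number of rounds needed for error $\epsilon$ is
$$T^*=(1+o(1))\frac J{6\Delta^2}\qquad\text{as }\Delta\to0.$$

The theorem also limits what is possible without any margin assumption. Define the duality gap against comparators with KL budget $L$ by
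$$\mathrm{Gap}_L(\mu)=\sup\{\mathbb E_\pi g_\mu:\mathrm{KL}(\pi\|\pi_{\rm ref})\le L\}.$$

**Corollary 4.2 (Arbitrary preferences).** Consider the SPPO loss. Let $L\ge2$, $T\ge 1$ and $\gamma_T=I^{-1}(L/T)\le\sqrt{L/(6T)}$. SPPO with a suitable constant step size satisfies $\mathrm{Gap}_L(\frac1T\sum_{t<T}\pi_t)\le\gamma_T$ on every instance. Conversely, there is a ladder on which every mixture $\mu$ of the iterates $\pi_0,\dots,\pi_T$ of every momentum method satisfies
$$\mathrm{Gap}_L(\mu)\ge\Big(1-\frac{3+\log L}L\Big)\gamma_T.$$

We next quantify the cost of APO's extrapolation. Let $T_\alpha$ be the least $T$ for which APO with the SPPO loss, $\alpha_t\equiv\alpha$ and some schedule $\eta_t\geq0$ has TV error at most $\epsilon$ on all of $\mathcal C(\Delta,p)$.

**Theorem 4.3 (Constant momentum).** For fixed $\alpha\in[0,1)$, $p$ and $\epsilon$,
$$\lim_{\Delta\to0}\frac{T_\alpha}{T^*}=\Gamma(\alpha):=1+\frac{2\alpha^2}{1-\alpha}.$$
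The lower bound also holds for schedules that depend on the instance.

**Remark 4.4.** We have $\Gamma(0.3)\approx1.26$ and $\Gamma(0.9)=17.2$. As $\alpha\to1$, the speedup $1/(1-\alpha)$ available under dominance becomes a slowdown of about $2/(1-\alpha)$.

Classical acceleration lets $\alpha_t$ tend to $1$. The next theorem covers such schedules. It is non-asymptotic and includes the DPO loss.

**Theorem 4.5 (Arbitrary schedules).** There is an absolute constant $C$ such that the following holds for both the SPPO and DPO losses. Let $\Delta\le1/C$, $p<1/2$ and $L=\log\frac{1-p}p$, and consider the ladder with $\delta=\Delta$.

(a) If a momentum method has $\pi_T(y^*)\ge1/2$, then $T\ge L/(C\Delta^2)$.

(b) If APO with any $\alpha_t,\eta_t\ge0$ has $\hat\pi_T(y^*)\ge1/2$, then
$$\log(2T)+\sum_{t=1}^{T-1}\log_+\frac1{\alpha_t}\ \ge\ \frac L{C\Delta^2}.$$

**Remark 4.6.** For Nesterov's schedule $\alpha_t=t/(t+3)$, we have $\prod_{t=1}^{T-1}\alpha_t^{-1}=T(T+1)(T+2)/6\le T^3$. Hence
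$$T\ge\tfrac12\exp\Big(\frac L{4C\Delta^2}\Big)$$
for every choice of step sizes.

Finally, the sign condition in Definition 3.1 cannot be dropped. With one negative extrapolation per cycle, (3.1) reproduces the mirror-prox method of Nemirovski (2004).

**Proposition 4.7.** Run (3.1) with the SPPO loss and with $(\alpha_t,\eta_t)$ cycling through $(0,4),(-\frac12,1),(1,0)$. On every instance in $\mathcal C(\Delta,p)$, some iterate within $3\lceil\log(1/p)/\Delta\rceil$ rounds gives $y^*$ probability at least $1/2$.

## 5 Conclusions and Future Work

We determined the worst-case value of momentum for self-play preference optimization under a Condorcet margin. Zero momentum is exactly optimal, constant momentum costs an explicit factor, and Nesterov's schedule costs exponentially many rounds. It remains open whether the same sharp constants hold for small response sets with a uniform reference policy.

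**Limitation.** These are worst-case results for exact population updates. They do not contradict the theorems of He et al. (2024), because the hard instances satisfy neither the Bradley–Terry model nor their dominance assumption. They also do not rule out empirical gains at an untuned step size. For the DPO loss we prove only lower bounds.

## A Related Work

### A.1 Reinforcement Learning from Human Feedback

The closest work is He et al. (2024), whose algorithm we study. Wu et al. (2024) proved an $O(1/\sqrt T)$ gap for averaged SPPO using the analysis of Freund and Schapire (1999). The upper bound in Corollary 4.2 is that analysis with a sharp moment bound. Chen et al. (2026) showed that iterative IPO and DPO can oscillate under cyclic preferences and collapse under strongly transitive ones. Our results concern round complexity with momentum and need no cycles.

The uniform law of win rates under a continuous total order, and its exponential tilt, appear in the best-of-$n$ analysis of Gui et al. (2024). The extremality of total orders (Lemma B.1) is a weighted form of the score inequalities of Landau (1953) and Moon (1963).

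### A.2 Momentum and Lower Bounds in Games

Multiplicative weights moves away from interior equilibria (Bailey and Piliouras, 2018). In unconstrained bilinear games, simultaneous updates with constant momentum fail to converge (Gidel et al., 2019; Zhang and Yu, 2020). So does gradient descent-ascent with any nonnegative step sizes (Shugart and Altschuler, 2025). Negative momentum can help (Gidel et al., 2019; Shugart et al., 2026). Those failures come from rotation around an equilibrium. Here the equilibrium is strict and pure, the methods do converge, and we identify their best rate.

Chen and Peng (2020) proved an $\Omega(\sqrt T)$ regret bound for Hedge in self-play, with a fixed learning rate in general-sum games. Tsuchiya (2026) proved an $\Omega(\log n/T)$ gap for all deterministic dynamics in $n\times n$ zero-sum games. Corollary 4.2 is stated in terms of a KL budget rather than $n$. It gives the sharp constant in symmetric zero-sum games and allows arbitrary adaptive nonnegative momentum. The second-order expansion in Lemma B.5 is in the spirit of the modified equations of Kovachki and Stuart (2021).

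## B Proof of Main Results

Let $s_t=1-\pi_t(y^*)$. Let $q_t$ and $\hat q_t$ be $\pi_t$ and $\hat\pi_t$ conditioned on $y\ne y^*$. We normalize rewards so that $r_t(y^*)=0$, and hence $v_t(y^*)=0$.

Tilting a policy by a function $u$ with $u(y^*)=0$ tilts its conditional distribution $q$ by $u$. The resulting change in $\ell$, which we call the *gain*, is
$$-\log\mathbb E_qe^u.\tag{B.1}$$
For the SPPO loss and $y\ne y^*$, expanding $g_{\pi_t}(y)-g_{\pi_t}(y^*)$ gives
$$r_t(y)=s_tg_{q_t}(y)-d_t(y),\qquad d_t(y)=s_tg_{q_t}(y^*)+(1-s_t)A(y^*,y)\in[\Delta,\tfrac12].\tag{B.2}$$
We also use the increasing concave function $H(z)=\int_{\lambda_0}^zs(w)^2\,dw$. With $\ell_\epsilon=\log\frac{1-\epsilon}\epsilon$, the substitution $u=\sigma(w)$ gives $H(\ell_\epsilon)=J$.

The lemmas in this section are proved in Appendix C.

**Lemma B.1.** For every instance and distribution $q$, we have $\mathbb E_qg_q=0$, $\mathbb E_qg_q^2\le1/12$, and $\log\mathbb E_qe^{hg_q}\le\psi(h)$ for $h\ge0$.

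For a distribution $q$ on $\mathbb N$, define the nondecreasing function
$$G_q(k)=\tfrac12\big(q(\{j<k\})-q(\{j>k\})\big),$$
and write $G_t=G_{q_t}$. Write $q\preceq q'$ if $q'$ is the tilt of $q$ by a bounded nondecreasing function.

**Lemma B.2.** On the ladder, let $q_0\preceq q\preceq q'$.

(a) $\mathbb E_{q'}f\ge\mathbb E_qf$ for every bounded nondecreasing $f$, and $G_q\ge G_{q'}$ pointwise.

(b) $\max_kq(k)\le\delta$, and $\log\mathbb E_qe^{hG_q}\ge(1-\delta)\psi(h)$ for $h\ge0$.

(c) If $G_q\le f\le1/2$, then $\mathbb E_qf\ge0$ and $\operatorname{Var}_q(f)\ge(1-\delta^2)/12-2\,\mathbb E_qf$.

Call $r_t$ *$D$-regular* if on $\mathbb N$ it equals $b_t(G_t+e_t)$, where $b_t>0$, the function $e_t$ is bounded and nondecreasing, and $\mathbb E_{q_t}e_t\ge-D$.

**Lemma B.3.** Run any momentum method on the ladder. For the SPPO loss, $r_t$ is $(\Delta/s_t)$-regular, with $b_t=s_t$ and $e_t\equiv-\Delta/s_t$. For the DPO loss with $\delta=\Delta\le1/32$, the reward $r_t$ exists, has oscillation at most $1$, and is $(32\Delta/s_t^2)$-regular. In both cases $q_0\preceq q_1\preceq\cdots$.

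For $u=\sum_{i\le t}c_ir_i$ with $c_i\ge0$, define its *mass* as $m=\sum_ic_ib_i$. Then $u=m(\bar G+\bar e)$ on $\mathbb N$, where $\bar G$ and $\bar e$ are the averages of the $G_i$ and the $e_i$ with weights $c_ib_i/m$. If $m=0$, set $\bar G=\bar e=0$.

**Lemma B.4.** Suppose each $r_i$ with $c_i>0$ is $D$-regular. If a policy has conditional distribution $q$ with $q_t\preceq q$, then tilting it by $u$ gains at most
$$Dm-\max\big\{(1-\delta)\psi(m),\ m\,\mathbb E_q\bar G\big\}.$$

### B.1 Proof of Theorem 4.1

(a) By (B.1), (B.2) and Lemma B.1, an SPPO step of size $\eta_t$ gains at least $\eta_t\Delta-\psi(\eta_ts_t)$. Let $h_t$ attain the supremum in $I(\Delta/s(\lambda_t))$, and take $\eta_t=h_t/s(\lambda_t)$. If $\ell(\pi_t)\ge\lambda_t$, then $s_t\le s(\lambda_t)$. The gain is then at least
$$h_t\Delta/s(\lambda_t)-\psi(h_t)=\lambda_{t+1}-\lambda_t,$$
and the claim follows by induction. At the first $t$ with $\lambda_{t+1}=\infty$, take $h_t$ as large as needed and set all later steps to zero.

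(b) Let $\lambda'_t=\lambda_t(\Delta/(1-\delta))$, which is nondecreasing in $t$. Suppose that $\lambda'_t<\infty$ and $\ell(\pi_i)\le\lambda_i'$ for all $i\le t$. Then $r_0,\dots,r_t$ are $D$-regular with $D=\Delta/s(\lambda'_t)$. By Lemma B.4, round $t$ gains at most
$$\sup_{m\ge0}\{Dm-(1-\delta)\psi(m)\}=(1-\delta)\,I\Big(\frac D{1-\delta}\Big)\le\lambda'_{t+1}-\lambda'_t .$$
This proves (b) by induction.

Where $\lambda_T$ is finite, it is continuous in $\Delta$. Letting $\delta\to0$ gives the minimax value. Finally, while $\lambda_t<\ell_\epsilon$, the expansion of $I$ gives $H(\lambda_{t+1})-H(\lambda_t)=6\Delta^2+O(\Delta^4)$. Since $H(\lambda_0)=0$ and $H(\ell_\epsilon)=J$, the formula for $T^*$ follows. ∎

### B.2 Proof of Corollary 4.2

Let $\eta$ attain the supremum in $I(\gamma_T)$, and let $\bar\pi=\frac1T\sum_{t<T}\pi_t$. The normalizing constants telescope, so Lemma B.1 gives
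$$\log\mathbb E_{\pi_{\rm ref}}e^{\eta Tg_{\bar\pi}}=\sum_{t<T}\log\mathbb E_{\pi_t}e^{\eta g_{\pi_t}}\le T\psi(\eta).$$
By the Gibbs variational inequality, $\eta T\,\mathrm{Gap}_L(\bar\pi)\le L+T\psi(\eta)=\eta T\gamma_T$.

For the converse, take
$$p=e^{-L},\qquad\delta=1/L,\qquad\gamma=I^{-1}\Big(\frac{L-\log L}T\Big),\qquad\Delta=(1-1/L)^2\gamma.$$
Whenever $\lambda'_t\le-\log(L-1)$, we have $s(\lambda'_t)\ge1-1/L$, and hence $\lambda'_{t+1}\le\lambda'_t+I(\gamma)$. Moreover,
$$\lambda_0+TI(\gamma)=-\log\big(L(1-e^{-L})\big)\le-\log(L-1).$$
By induction and Theorem 4.1(b), $\pi_t(y^*)\le1/L$ for all $t\le T$.

The point mass at $y^*$ has KL divergence $L$ from $\pi_{\rm ref}$. Therefore $\mathrm{Gap}_L(\mu)\ge g_\mu(y^*)\ge(1-1/L)^3\gamma$. Concavity of $I^{-1}$ gives $\gamma\ge(1-\frac{\log L}L)\gamma_T$, which completes the proof. ∎

### B.3 Proof of Theorem 4.3

We first record bounds that are also used for Theorem 4.5. Since $\psi(h)\ge\log(1+h^2/24)$ and $\psi$ is convex, we have $\psi(h)\ge\min\{h^2,h\}/25$. Thus for $\delta\le1/26$,
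$$(1-\delta)\psi(h)\ge\min\{h^2,h\}/26.\tag{B.3}$$

Run APO on such a ladder. Suppose every reward with a nonzero coefficient is $D$-regular, with $D\le1/100$. Write $v_t=m_t(\bar G_t+\bar e_t)$ as above, and let $x_t=\mathbb E_{\hat q_t}\bar G_t\ge0$. The quantity $x_t$ measures how stale the stored rewards are.

Round $t$ consists of two tilts, of masses $\alpha_tm_t$ and $m_{t+1}-\alpha_tm_t\geq0$. Apply Lemma B.4 to both. By convexity of $\psi$ and (B.3), the total gain $\Theta_t=\ell(\hat\pi_{t+1})-\ell(\hat\pi_t)$ satisfies
$$\Theta_t\le Dm_{t+1}-\min\{m_{t+1}^2,m_{t+1}\}/52\le13D^2.\tag{B.4}$$
The other term in Lemma B.4 gives
$$\Theta_t\le Dm_{t+1}-\alpha_tm_tx_t.\tag{B.5}$$

The case $\alpha=0$ of the theorem follows from Theorem 4.1, so let $\alpha\in(0,1)$ and $\Gamma=\Gamma(\alpha)$. In the rest of this proof, implied constants may depend on $\alpha,p,\epsilon$. Both directions use the following identity.

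**Lemma B.5.** Run APO with the SPPO loss and constant $\alpha$ on an instance in $\mathcal C(\Delta,p)$. Let $\bar d_t=\mathbb E_{q_t}d_t$ and
$$\Lambda_t=\ell(\hat\pi_t)-\frac\alpha{1-\alpha}\mathbb E_{\hat q_t}v_t+\frac{\operatorname{Var}_{\hat q_t}(v_t)}{2(1-\alpha)}.$$
If $\|v_t\|_\infty,\|v_{t+1}\|_\infty\le B\le1$, then
$$\Lambda_{t+1}-\Lambda_t=\frac{\eta_t\bar d_t}{1-\alpha}-\frac\Gamma2\operatorname{Var}_{\hat q_t}(v_t)-\frac{\alpha\operatorname{Var}_{\hat q_t}(v_{t+1}-v_t)}{2(1-\alpha)}+O(B^3).$$

**Lower bound.** Use the ladder with $\delta=\Delta$, and take a schedule that reaches error $\epsilon$ in the least possible number $T$ of rounds. Setting $\eta_t=0$ makes $\pi_t$ the output after $t+1$ rounds. Hence $s_t>\epsilon$ for $t\le T-2$, and if $s_{T-1}\le\epsilon$ we may set $\eta_{T-1}=0$. So for small $\Delta$, (B.4) and (B.5) hold with $D=\Delta/\epsilon$.

Fix a perfect square $n\ge4$. Consider a block of $n$ consecutive rounds in $\{0,\dots,T-2\}$, starting at $t_0$, and let $\bar s=1-\hat\pi_{t_0}(y^*)>\epsilon$. We claim that, as $\Delta\to0$,
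$$\sum_{t\in\text{block}}\Theta_t\le\frac{6n\Delta^2}{\Gamma\bar s^2}+O(\sqrt n\,\Delta^2)+O_n(\Delta^3).\tag{B.6}$$

We may assume that the left side is positive. For small $\Delta$, no round in the block has $m_{t+1}>1$. Indeed, such a round would lose at least $1/52-D$, while the others gain at most $13nD^2$ in total.

Thus (B.4) gives $\sum m_{t+1}^2\le52D\sum m_{t+1}$, with sums over the block. By Cauchy–Schwarz, $\sum m_{t+1}\le52nD$. Together with (B.5) and $m_t\le m_{t+1}/\alpha$, this yields
$$\sum_{t\in\text{block}}\big(m_t^2+m_{t+1}^2+m_tx_t\big)=O(n\Delta^2).\tag{B.7}$$
Hence there are a round $t'$ among the first $\sqrt n$ and a round $t''$ among the last $\sqrt n$ at which $m_t^2+m_tx_t=O(\sqrt n\Delta^2)$.

Here $\bar e_t$ is a constant in $[-D,0]$, so $\|v_t\|_\infty\le m_t$ and $|\mathbb E_{\hat q_t}v_t|\le m_tx_t+Dm_t$. It follows that $\Lambda_t-\ell(\hat\pi_t)=O(\sqrt n\Delta^2)$ at $t=t'$ and $t=t''$.

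Throughout the block, (B.7) and Lemma B.2(c) give
$$\|v_t\|_\infty,\|v_{t+1}\|_\infty=O_n(\Delta),\qquad s_t=\bar s+O_n(\Delta),\qquad\operatorname{Var}_{\hat q_t}(v_t)\ge\frac{m_t^2}{12}-O_n(\Delta^3).$$
Also $\bar d_t=\Delta$ and $\eta_t=(m_{t+1}-\alpha m_t)/s_t$. Summing Lemma B.5 and dropping the term with $v_{t+1}-v_t$, we get
$$\Lambda_{t''}-\Lambda_{t'}\le\sum_{t=t'}^{t''-1}\Big(\frac{\Delta m_t}{\bar s}-\frac{\Gamma m_t^2}{24}\Big)+\frac{\Delta(m_{t''}-m_{t'})}{(1-\alpha)\bar s}+O_n(\Delta^3).$$
Each summand is at most $6\Delta^2/(\Gamma\bar s^2)$. The boundary term is $O(\sqrt n\Delta^2)$. By (B.4), the at most $2\sqrt n$ omitted rounds gain at most $O(\sqrt n\Delta^2)$. This proves (B.6).

The function $H$ is concave and has slope $\bar s^2$ at $\ell(\hat\pi_{t_0})$. So each block increases $H(\ell(\hat\pi_t))$ by at most $\bar s^2$ times the right side of (B.6). Splitting the run into blocks and at most $n$ leftover rounds gives
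$$J\le T\Delta^2\big(6/\Gamma+O(n^{-1/2})+O_n(\Delta)\big)+O(n\Delta^2).$$
Letting $\Delta\to0$ and then $n\to\infty$ shows that $\liminf\Delta^2T_\alpha\ge\Gamma J/6$.

**Upper bound.** Fix $\tau$ with $J<6\tau/\Gamma<H(\infty)$. Constants may now also depend on $\tau$, but not on the instance. For $t\le T=\lfloor\tau/\Delta^2\rfloor$, set
$$z_t=H^{-1}(6\Delta^2t/\Gamma),\qquad h_t=\frac{12\Delta}{\Gamma s(z_t)^2},\qquad\eta_t=(1-\alpha)h_t.$$

Since $\|r_t\|_\infty\le1$, we have $\|v_t\|_\infty=O(\Delta)$. Hence $\|\pi_{t+1}-\pi_t\|_1=O(\Delta)$, and so $\|h_{t+1}r_{t+1}-h_tr_t\|_\infty=O(\Delta^2)$. The recursion $v_{t+1}-h_tr_t=\alpha(v_t-h_tr_t)$ then shows that both $\|v_t-h_tr_t\|_\infty$ and $\|v_{t+1}-v_t\|_\infty$ are $O(\Delta^2+\alpha^t\Delta)$. Lemma B.5 becomes
$$\Lambda_{t+1}-\Lambda_t=h_t\bar d_t-\frac\Gamma2h_t^2\operatorname{Var}_{q_t}(r_t)+O(\Delta^3+\alpha^t\Delta^2).$$

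By (B.2) and Lemma B.1,
$$\operatorname{Var}_{q_t}(r_t)\le\mathbb E_{q_t}\big(s_tg_{q_t}-(d_t-\Delta)\big)^2\le\frac{s_t^2}{12}+\frac32(\bar d_t-\Delta).$$
For small $\Delta$, the resulting coefficient $h_t-\frac34\Gamma h_t^2$ of $\bar d_t-\Delta\geq0$ is nonnegative. Also $s_t=s(\Lambda_t)+O(\Delta)$. Therefore
$$\Lambda_{t+1}\ge F_t(\Lambda_t)-O(\Delta^3+\alpha^t\Delta^2),\qquad F_t(z)=z+h_t\Delta-\frac{\Gamma h_t^2s(z)^2}{24}.$$

We have $1\le F_t'\le1+O(\Delta^2)$ and $F_t(z_t)=z_{t+1}+O(\Delta^4)$. So the deficit $\zeta_t=(z_t-\Lambda_t)_+$ satisfies $\zeta_0=0$ and
$$\zeta_{t+1}\le(1+O(\Delta^2))\zeta_t+O(\Delta^3+\alpha^t\Delta^2).$$
This gives $\zeta_T=O(\Delta)$. Thus $\ell(\hat\pi_T)\ge H^{-1}(6\tau/\Gamma)-O(\Delta)>\ell_\epsilon$ for small $\Delta$. Letting $\tau\downarrow\Gamma J/6$ shows that $\limsup\Delta^2T_\alpha\le\Gamma J/6$. ∎

### B.4 Proof of Theorem 4.5

Stop the run at the first iterate that gives $y^*$ probability at least $1/2$. For APO, if this iterate is some $\pi_t$, set $\eta_t=0$ so that it is the output. Stopping can only decrease the left sides in (a) and (b).

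Every reward that is used now has $s_t\ge1/2$. By Lemma B.3 it is $D$-regular with $D=128\Delta$. Take $C$ large enough that $D\le1/100$. The total gain of the run is at least $L$.

(a) By Lemma B.4 and (B.3), each round gains at most $7D^2$. So $L\le7D^2T$.

(b) We may assume $\alpha_t>0$ for $1\le t<T$, since otherwise the left side is infinite. Let $V(x)=10(D-x)_+^2$. Consider a round with $m_t>0$, and put $\rho_t=1-\alpha_tm_t/m_{t+1}\in[0,1)$. We claim that
$$\Theta_t\le V(x_t)-V(x_{t+1})+62\rho_tD^2.\tag{B.8}$$

Follow the extrapolation continuously along $q^w\propto\hat q_t\exp(w(\bar G_t+\bar e_t))$ for $0\le w\le\alpha_tm_t$. Let $x(w)=\mathbb E_{q^w}\bar G_t$. By (B.1) and Lemma B.2(a), the log-odds have derivative
$$-\mathbb E_{q^w}[\bar G_t+\bar e_t]\le D-x(w).$$
Both $\bar G_t$ and $\bar e_t$ are nondecreasing, so their covariance is nonnegative and
$$x'(w)=\operatorname{Cov}_{q^w}(\bar G_t,\bar G_t+\bar e_t)\ge\operatorname{Var}_{q^w}(\bar G_t).$$
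By Lemma B.2(c), this is at least $1/20$ whenever $x(w)\le D$. Thus $\frac d{dw}V(x(w))\le-(D-x(w))_+$. The extrapolation therefore gains at most $V(x_t)-V(x_t^+)$, where $x_t^+=x(\alpha_tm_t)\ge x_t$.

Next, $\bar G_{t+1}=(1-\rho_t)\bar G_t+\rho_tG_t$, so Lemma B.2(a) gives $x_{t+1}\ge(1-\rho_t)x_t^+$. Since $V$ is convex and nonincreasing,
$$V(x_{t+1})\le V(x_t^+)+10\rho_tD^2.$$
If $m_{t+1}\le52D$, the second tilt gains at most $D\rho_tm_{t+1}\le52\rho_tD^2$, and (B.8) follows. Otherwise $\Theta_t\le0$ by (B.4), and (B.8) follows from $V(x_t^+)\le V(x_t)$.

Call round $t$ *active* if $D/T\le m_{t+1}\le52D$. By (B.4), every inactive round gains at most $D^2/T$. If no round is active, then $L\le D^2$ and we are done. Otherwise, let $t_0$ and $t_1$ be the first and last active rounds. Round $t_0$ gains at most $13D^2$.

For $t_0<t\le t_1$ we have $m_t>0$, so (B.8) applies, and
$$\rho_t\le-\log(1-\rho_t)=\log\frac{m_{t+1}}{m_t}+\log\frac1{\alpha_t}.$$
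Both the potential and the first logarithm telescope. Since $V(x_t)\le10D^2$ and $m_{t_1+1}/m_{t_0+1}\le52T$,
$$L\le24D^2+62D^2\Big(\log(52T)+\sum_{t=1}^{T-1}\log_+\frac1{\alpha_t}\Big).$$
This proves (b). ∎

### B.5 Proof of Proposition 4.7

Substituting into (3.1), a cycle that starts at $\mu$ visits $\mu'\propto\mu e^{2g_\mu}$ and ends at $\mu^+\propto\mu e^{2g_{\mu'}}$. The standard mirror-prox calculation, using $\mathbb E_{\mu'}g_{\mu'}=0$, gives
$$\begin{aligned}\log\mathbb E_\mu e^{2g_{\mu'}}&=2\,\mathbb E_{\mu^+}g_{\mu'}-\mathrm{KL}(\mu^+\|\mu)\\&=2\langle\mu^+-\mu',\,g_{\mu'}-g_\mu\rangle-\mathrm{KL}(\mu^+\|\mu')-\mathrm{KL}(\mu'\|\mu).\end{aligned}$$
This is at most $0$, by Pinsker's inequality and $\|g_{\mu'}-g_\mu\|_\infty\le\frac12\|\mu'-\mu\|_1$.

So each cycle with $\mu'(y^*)<1/2$ raises $\log\mu(y^*)$ by at least $2g_{\mu'}(y^*)>\Delta$. This cannot happen in $\lceil\log(1/p)/\Delta\rceil$ consecutive cycles from the start. ∎

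## C Proof of Lemmas in Appendix B

We use Chebyshev's association inequality: two bounded nondecreasing functions on $\mathbb N$ have nonnegative covariance under every distribution.

### C.1 Proof of Lemma B.1

Antisymmetry of $A$ gives $\mathbb E_qg_q=0$. For every set $S$, it also gives
$$\mathbb E_q[g_q\mathbf 1_S]=\sum_{y\in S,\,y'\notin S}q(y)q(y')A(y,y')\le\tfrac12q(S)(1-q(S)).$$
For $|z|\le1/2$, take $S=\{g_q>z\}$ to obtain
$$\mathbb E_q(g_q-z)_+\le\max_u\big\{\tfrac12u(1-u)-zu\big\}=\tfrac12(\tfrac12-z)^2=\mathbb E(U-z)_+.$$
On $[-1/2,1/2]$, a smooth convex function $\varphi$ is an affine function plus $\int_{-1/2}^{1/2}\varphi''(z)(\cdot-z)_+\,dz$. Hence $\mathbb E_q\varphi(g_q)\le\mathbb E\varphi(U)$. Take $\varphi(u)=u^2$ and $\varphi(u)=e^{hu}$. ∎

### C.2 Proof of Lemma B.2

(a) If $q'\propto qe^u$, then $\mathbb E_{q'}f-\mathbb E_qf=\operatorname{Cov}_q(f,e^u)/\mathbb E_qe^u\ge0$. For the second claim, apply this to $f(j)=\operatorname{sign}(j-k)$, whose mean under $q$ is $-2G_q(k)$.

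(b) Since $q/q_0$ is nondecreasing,
$$q(k)\le\frac{q(k)}{q(\{j\ge k\})}\le\frac{q_0(k)}{q_0(\{j\ge k\})}=\delta.$$
Partition $(-1/2,1/2)$ into consecutive cells of lengths $q(0),q(1),\dots$. The midpoint of cell $k$ is $G_q(k)$. Integrating $e^{hu}$ cell by cell gives
$$e^{\psi(h)}=\sum_kq(k)\,e^{hG_q(k)+\psi(hq(k))}\le e^{\delta\psi(h)}\,\mathbb E_qe^{hG_q},$$
because $\psi(hq(k))\le q(k)\psi(h)$ by convexity.

(c) The same partition gives $\mathbb E_qG_q=0$ and $\mathbb E_qG_q^2=(1-\sum_kq(k)^3)/12\ge(1-\delta^2)/12$. So $x=\mathbb E_qf\in[0,1/2]$. Since $f+\frac12\ge G_q+\frac12\ge0$,
$$\operatorname{Var}_q(f)\ge\mathbb E_q(G_q+\tfrac12)^2-(x+\tfrac12)^2=\mathbb E_qG_q^2-x-x^2\ge\frac{1-\delta^2}{12}-2x.\qquad∎$$

### C.3 Proof of Lemma B.3

Regular rewards are bounded and nondecreasing. By induction we may therefore assume $q_0\preceq\dots\preceq q_t$ and prove that $r_t$ is regular. For SPPO, (B.2) reads $r_t=s_tG_t-\Delta$, which is the claim.

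For DPO, consider $\Omega=\{y^*\}\cup(-1/2,1/2)$, with mass $1-s_t$ at $y^*$ and density $s_t$ on the interval. Identify response $k$ with cell $k$ of the partition in C.2 for $q_t$. Then $g=g_{\pi_t}$ becomes a mean-zero function on $\Omega$. It equals $s_t\Delta$ at $y^*$ and $s_tG_t(k)/8-(1-s_t)\Delta$ on cell $k$.

Define a second mean-zero function by $g^0(y^*)=0$ and $g^0(u)=s_tu/8$. Both $g$ and $g^0$ have sup norm at most $3/32$. The cells have length at most $\delta=\Delta$, so $\|g-g^0\|_\infty\le2\Delta$.

Let $\phi(z)=z-4(\sigma(z)-\frac12)$. This function is odd, and $\phi'(z)=\tanh^2(z/2)\le z^2/4$. Thus $|\phi|\le1/12$ and $|\phi'|\le1/4$ on $[-1,1]$. Consider the map
$$(M_gf)(\omega)=4g(\omega)+\mathbb E_{\omega'}\,\phi\big(f(\omega)-f(\omega')\big).$$
It preserves the set of mean-zero functions with $\|f\|_\infty\le1/2$ and is a $\frac12$-contraction there. The same holds for $M_{g^0}$. Their fixed points $f$ and $f^0$ therefore satisfy
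$$\|f-f^0\|_\infty\le8\|g-g^0\|_\infty\le16\Delta.$$

The map $M_g$ preserves functions that are constant on cells, so $f$ is a function on $\mathcal Y$. Its fixed-point equation is exactly (2.1). Hence $r_t=f-f(y^*)$, which has oscillation at most $1$.

The map $M_{g^0}$ preserves functions that are odd on the interval and vanish at $y^*$. So $f^0(y^*)=0$ and $|f(y^*)|\le16\Delta$. As $f$ has mean zero,
$$\mathbb E_{q_t}r_t=-f(y^*)/s_t\ge-16\Delta/s_t.$$

Finally, $z\mapsto\mathbb E_{\omega'}\sigma(z-f(\omega'))$ is strictly increasing with slope at most $1/4$. By (2.1), for $k>j$,
$$r_t(k)-r_t(j)\ge4\big(g(k)-g(j)\big)=\tfrac{s_t}2\big(G_t(k)-G_t(j)\big).$$
Take $b_t=s_t/2$ and $e_t=r_t/b_t-G_t$. Then $e_t$ is bounded and nondecreasing, and $\mathbb E_{q_t}e_t\ge-32\Delta/s_t^2$. ∎

### C.4 Proof of Lemma B.4

Assume $m>0$. By Lemma B.2(a), $\mathbb E_q\bar e\ge-D$ and $\bar G\ge G_q$. Chebyshev's and Jensen's inequalities give
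$$\log\mathbb E_qe^u\ge\log\mathbb E_qe^{m\bar G}+\log\mathbb E_qe^{m\bar e}\ge\log\mathbb E_qe^{m\bar G}-Dm.$$
The term $\log\mathbb E_qe^{m\bar G}$ is at least $(1-\delta)\psi(m)$ by Lemma B.2(b). It is at least $m\,\mathbb E_q\bar G$ by Jensen's inequality. Now apply (B.1). ∎

### C.5 Proof of Lemma B.5

Let $u$ and $f$ have sup norm $O(B)$, and let $q'\propto qe^u$. Taylor expansion gives
$$\log\mathbb E_qe^u=\mathbb E_qu+\tfrac12\operatorname{Var}_q(u)+O(B^3),\qquad\mathbb E_{q'}f=\mathbb E_qf+\operatorname{Cov}_q(f,u)+O(B^3).$$
Covariances of such functions under $q$ and under $q'$ differ by $O(B^3)$.

Write $v=v_t$, $v'=v_{t+1}$, $w=\eta_tr_t=v'-\alpha v$ and $Z_t=\mathbb E_{\hat q_t}v_t$. Let $\langle\cdot,\cdot\rangle$ and $|\cdot|^2$ denote covariance and variance under $\hat q_t$. By (B.2), $\mathbb E_{q_t}w=-\eta_t\bar d_t$.

The distribution $q_t$ is the tilt of $\hat q_t$ by $\alpha v$. The distribution $\hat q_{t+1}$ is both the tilt of $q_t$ by $w$ and the tilt of $\hat q_t$ by $v'$. Hence, up to $O(B^3)$,
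$$\ell(\hat\pi_{t+1})-\ell(\hat\pi_t)=-\alpha Z_t-\tfrac{\alpha^2}2|v|^2+\eta_t\bar d_t-\tfrac12|w|^2,$$
$$Z_{t+1}=\alpha Z_t+\alpha\langle v,v'\rangle-\eta_t\bar d_t+|w|^2.$$
Substituting into the definition of $\Lambda_t$, the terms in $Z_t$ cancel, and
$$\Lambda_{t+1}-\Lambda_t=\frac{\eta_t\bar d_t}{1-\alpha}-\frac Q{2(1-\alpha)}+O(B^3),$$
where
$$\begin{aligned}Q&=\alpha^2(1-\alpha)|v|^2+2\alpha^2\langle v,v'\rangle+(1+\alpha)|v'-\alpha v|^2+|v|^2-|v'|^2\\&=(1-\alpha+2\alpha^2)|v|^2+\alpha|v'-v|^2.\end{aligned}$$
Since $1-\alpha+2\alpha^2=(1-\alpha)\Gamma$, the lemma follows. ∎

## References

- Azar, M. G., et al. (2024). A general theoretical paradigm to understand learning from human preferences. *AISTATS*.
- Bailey, J. P. and Piliouras, G. (2018). Multiplicative weights update in zero-sum games. *EC*.
- Chen, X. and Peng, B. (2020). Hedging in games: Faster convergence of external and swap regrets. *NeurIPS*.
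- Chen, Y., He, Y., Jordan, M. I. and Yao, F. (2026). How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180.
- Freund, Y. and Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior*.
- Gidel, G., et al. (2019). Negative momentum for improved game dynamics. *AISTATS*.
- Gui, L., Gârbacea, C. and Veitch, V. (2024). BoNBoN alignment for large language models and the sweetness of best-of-n sampling. arXiv:2406.00832.
- He, J., Yuan, H. and Gu, Q. (2024). Accelerated preference optimization for large language model alignment. arXiv preprint.
- Kovachki, N. B. and Stuart, A. M. (2021). Continuous time analysis of momentum methods. *JMLR*.
- Landau, H. G. (1953). On dominance relations and the structure of animal societies: III. *Bulletin of Mathematical Biophysics*.
- Moon, J. W. (1963). An extension of Landau's theorem on tournaments. *Pacific Journal of Mathematics*.
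- Nemirovski, A. (2004). Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*.
- Rafailov, R., et al. (2023). Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.
- Shugart, H. and Altschuler, J. M. (2025). Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423.
- Shugart, H., Wang, S. and Altschuler, J. M. (2026). Negative momentum for convex-concave optimization. arXiv:2604.17145.
- Tsuchiya, T. (2026). Minimax optimal regret in matrix games. arXiv:2611.31149.
- Wu, Y., et al. (2024). Self-play preference optimization for language model alignment. arXiv:2405.00675.
- Zhang, G. and Yu, Y. (2020). Convergence of gradient methods on bilinear zero-sum games. *ICLR*.
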